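# How Transition Noise Governs the Generalization Gap in Visual Reinforcement Learning: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A visual reinforcement learning (RL) agent is often trained on clean images and deployed on images with distractors. Lyu, Wan, Li and Lu (2024) bounded the resulting generalization gap under Lipschitz assumptions. Their bound grows like $(\gamma\nu)^T$, where $\gamma$ is the discount, $T$ the horizon and $\nu$ the closed-loop Lipschitz constant. We determine how much of this growth survives the environment's own noise.

For additive noise with any law $\mu$ on $\mathbb R^d$, the best bound that is linear in the representation distance has exponential rate exactly $\max\{1,\gamma\nu\kappa(\mu)\}$. The coefficient $\kappa(\mu)$ lies between $p\sqrt{2/(\pi d)}$ and $p$, where $p$ is the mass of the singular part of $\mu$. Thus a linear bound independent of $T$ holds for all Lipschitz environments **if and only if the noise has a density**, however rough. If the density is continuous almost everywhere, our whole bound scales as $H^{3/2}$ in the effective horizon $H$, and this exponent is optimal for the distractor term. We also treat non-additive noise.

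## 1. Introduction

Policies that act from pixels must cope with backgrounds and colors that were absent during training. A common remedy is to learn an encoder whose output barely changes when a distractor is added. One would like to know how much return can be lost through the change that remains.

Lyu et al. (2024, Theorem 4) give such a guarantee. Their bound is linear in the representation distance $\varrho$, the initialization shift $\epsilon$ and the dynamics shift $\zeta$. It has two weaknesses. First, three of its terms are exponential in $T$ when $\gamma\nu>1$. This case is hard to avoid, since $\nu$ contains the product of the Lipschitz constants of the policy and the encoder. Second, its proof evaluates clean and distracted actions on the same state sequence. In deployment, a distracted action also changes later states.

We study the same setting with this feedback included. Our approach is to track the regularity of the value function instead of the distance between two trajectories. Noise averages out steep, small oscillations of the value function, so only a fraction $\kappa$ of its slope is passed from one step to the next. This replaces $\nu$ by essentially $\kappa\nu$. For additive noise with an almost everywhere continuous density, and for every $\nu$, we obtain

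$$
\text{gap}\le CH^{3/2}\left(\epsilon+\zeta+\varrho+\sqrt{\frac{m+\log(2/\delta)}{n}}\right),\qquad H=\sum_{t=0}^T\gamma^t,
$$

with probability $1-\delta$, for $m$ policy parameters and $n$ episodes. The general statement is Theorem 3.

We then test the bounds against worst-case environments. For every noise law, including singular ones, we construct environments that attain the rate $\gamma\nu\kappa$. We also show that the exponent $3/2$ cannot be lowered (Theorem 4).

## 2. Related Work

**Generalization in visual RL.** Data augmentation (Hansen & Wang, 2021) and pre-trained encoders (Yuan et al., 2022) improve robustness to distractors in practice. The closest theory is that of Lyu et al. (2024), who extend the reparameterization analysis of Wang et al. (2019). We use their framework. Ng and Jordan (2000) already showed that Lipschitz constants need enter the sampling error only logarithmically. Our Lemma 5 is a version of that observation, and we do not claim it as new.

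**Regularity of value functions.** Values are Lipschitz when $\gamma\nu<1$ (Rachelson & Lagoudakis, 2010), a condition that remains in use (Dann et al., 2026). When $\gamma\nu>1$, the sharp general Hölder exponent is $\beta_0=\log(1/\gamma)/\log\nu$ (Maran et al., 2023; Harder & Peitz, 2024). Wang and Blanchet (2026) recover local Lipschitz continuity by passing to a Wasserstein-robust objective.

Sufficiently regular noise is also known to help. Maran et al. (2023) use action noise whose translates are Lipschitz in total variation, and Galatolo and Giulietti (2019) use densities of bounded variation. For Gaussian noise, a standard change of measure gives $H^{3/2}$; see Kakade et al. (2020) and Foster et al. (2024) for arguments of this kind. We are not aware of an earlier linear bound for arbitrary densities, or of a threshold that is exact for every noise law.

**Tools from probability and analysis.** Inequality (4) below is of the type introduced by Doeblin and Fortet (1937). Its proof by approximate integration by parts in Lemma 3 follows an idea of Hairer and Mattingly (2006). Theorem 2 combines splitting off a smooth part of the noise (Nummelin, 1978; Bally & Caramellino, 2016) with a generalized coupling (Butkovsky et al., 2020). Lemma 6 uses a theorem of De Philippis and Rindler (2016), and its subspaces are modeled on the decomposability bundle of Alberti and Marchese (2016).

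## 3. Preliminaries

**Reinforcement Learning.** States lie in a Borel set $\mathcal S\subseteq\mathbb R^d$, and actions in a subset $\mathcal A$ of a Euclidean space. All maps are Borel. The return is $\sum_{t=0}^T\gamma^tr(s_t,a_t)$, with $T\ge1$, $\gamma\in(0,1)$ and $|r|\le r_{\max}$. Put $R=r_{\max}H$ and

$$
A_T(x)=\sum_{t=0}^T(\gamma x)^t,\qquad B_T(x)=\sum_{t=0}^T\gamma^t\sum_{j=0}^{t-1}x^j=\sum_{t=1}^T\gamma^tA_{T-t}(x).
$$

If $0\le\gamma x<1$, then $A_T(x)\le1/(1-\gamma x)$ and $B_T(x)\le H/(1-\gamma x)$. We also use $\sum_{t\le T}t\gamma^t\le H^2$.

**Visual RL Setting.** The agent has an encoder $\phi$ and a policy $\pi(\cdot;\theta)$, where $\theta\in\mathbb R^m$ and $\|\theta\|\le K$. It observes $s$ during training and $f(s)$ during testing. The distractor $f$ need not be continuous.

**Generalization Gap.** Let $J(\theta)$ and $J'(\theta)$ be the expected training and testing returns. Let $\hat J_n(\theta)$ be the average training return over $n$ independent draws of the episode noise. The gap is $|J'(\theta)-\hat J_n(\theta)|$.

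Throughout, $\|\cdot\|$ is the Euclidean norm, $[g]_\beta$ is the $\beta$-Hölder seminorm, and total variation distance takes values in $[0,1]$.

## 4. Reparameterizable Visual RL with Feedback

Let $\xi_0,\xi_1,\ldots$ be independent, as in a Markov decision process. Training and testing episodes follow

$$
\begin{aligned}
s_0&=\mathcal I(\xi_0),&a_t&=\pi(\phi(s_t);\theta),&s_{t+1}&=\mathcal T(s_t,a_t,\xi_{t+1}),\\
s'_0&=\mathcal I'(\xi_0),&a'_t&=\pi(\phi(f(s'_t));\theta),&s'_{t+1}&=\mathcal T'(s'_t,a'_t,\xi_{t+1}).
\end{aligned}
$$

We say that the noise is *additive with law $\mu$* if $\mathcal S=\mathbb R^d$, $\mathcal T(s,a,\xi)=F(s,a)+\xi$, and $\xi_t\sim\mu$ for $t\ge1$. The testing dynamics need not be additive.

Call a pair $k,c\ge0$ *admissible* for $\mu$ if

$$
\Big\|\int\nabla g\,d\mu\Big\|\le k\|\nabla g\|_\infty+c\|g\|_\infty\qquad\text{for all }g\in C_c^\infty(\mathbb R^d),\tag{1}
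$$

and define

$$
\kappa(\mu)=\inf\{k:(k,c)\text{ is admissible for some }c<\infty\}.\tag{2}
$$

The pair $(1,0)$ is always admissible, so $0\le\kappa(\mu)\le1$.

## 5. Theoretical Analysis on the Generalization Error

We keep the regularity assumptions of Lyu et al. (2024), with all Lipschitz constants positive.

**Assumption 1.** For every $\xi$, the map $\mathcal T$ is $L_{t_1}$-Lipschitz in $s$ and $L_{t_2}$-Lipschitz in $a$.

**Assumption 2.** The encoder is $L_\phi$-Lipschitz. The policy is $L_{\pi_1}$-Lipschitz in the representation and $L_{\pi_2}$-Lipschitz in $\theta$.

**Assumption 3.** The reward is $L_{r_1}$-Lipschitz in $s$ and $L_{r_2}$-Lipschitz in $a$.

**Assumption 4.** Pointwise, $\|\mathcal I'-\mathcal I\|\le\epsilon$, $\|\mathcal T'-\mathcal T\|\le\zeta$ and $\|\phi\circ f-\phi\|\le\varrho$.

These assumptions are in force from now on. Write

$$
\nu=L_{t_1}+L_{t_2}L_{\pi_1}L_\phi,\quad\lambda=L_{r_1}+L_{r_2}L_{\pi_1}L_\phi,\quad\varrho_{\mathcal T}=L_{t_2}L_{\pi_1}\varrho,\quad\varrho_r=L_{r_2}L_{\pi_1}\varrho,
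$$

and $\Delta=\zeta+\varrho_{\mathcal T}$. In this notation, the bound to be improved is

$$
\lambda\epsilon A_T(\nu)+\lambda\zeta B_T(\nu)+H\varrho_r+O\Big(L_JK\sqrt{m/n}\Big)+O\Big(R\sqrt{\log(1/\delta)/n}\Big),\tag{3}
$$

where $L_J=L_{\pi_2}(\lambda L_{t_2}B_T(\nu)+L_{r_2}H)$. We have displayed the factor $H$ that is implicit in their last term.

For $x=(s,a)$ and $x'=(s',a')$, let

$$
D(x,x')=L_{t_1}\|s-s'\|+L_{t_2}\|a-a'\|,\qquad P_tg(x)=\mathbb E\,g(\mathcal T(x,\xi_t)).
$$

Call $k,c\ge0$ a *smoothing pair of order* $\beta\in(0,1]$ if

$$
|P_tg(x)-P_tg(x')|\le\big(k[g]_\beta+c\|g\|_\infty\big)D(x,x')^\beta\tag{4}
$$

for all $t\ge1$, all $x,x'$ and all bounded $\beta$-Hölder $g$. By Assumption 1, $(1,0)$ is a smoothing pair of every order. Given a pair, put

$$
\bar\nu=k\nu^\beta,\qquad\bar\lambda=(2r_{\max})^{1-\beta}\lambda^\beta+\gamma\nu^\beta cR.
$$

Our first lemma shows that $k$ compounds over time while $c$ does not. Fix $\theta$, and set $\bar a(s)=\pi(\phi(s);\theta)$ and $\bar r(s)=r(s,\bar a(s))$. The training values are $V_{T+1}=0$ and $V_t(s)=\bar r(s)+\gamma P_{t+1}V_{t+1}(s,\bar a(s))$.

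**Lemma 1 (Value deviation).** *For every smoothing pair and $0\le t\le T$, we have $\|V_t\|_\infty\le R$ and $[V_t]_\beta\le\bar\lambda A_{T-t}(\bar\nu)$.*

*Proof.* The first claim follows from $|r|\le r_{\max}$. The function $\bar r$ is bounded and $\lambda$-Lipschitz, so $[\bar r]_\beta\le(2r_{\max})^{1-\beta}\lambda^\beta$. Also $D((s,\bar a(s)),(s',\bar a(s')))\le\nu\|s-s'\|$. Hence (4) gives $[V_t]_\beta\le\bar\lambda+\gamma\bar\nu[V_{t+1}]_\beta$, and we iterate. ∎

**Theorem 1 (Shift error).** *For every smoothing pair and every $\theta$,*

$$
|J'(\theta)-J(\theta)|\le\Gamma:=\bar\lambda\epsilon^\beta A_T(\bar\nu)+\bar\lambda\big(\zeta^\beta+k\varrho_{\mathcal T}^\beta\big)B_T(\bar\nu)+cRH\varrho_{\mathcal T}^\beta+H\varrho_r.
$$

*Proof.* Telescoping as in Kakade and Langford (2002) gives

$$
J'-J=\mathbb E[V_0(s'_0)-V_0(s_0)]+\sum_{t=0}^T\gamma^t\,\mathbb E\big[r(s'_t,a'_t)+\gamma V_{t+1}(s'_{t+1})-V_t(s'_t)\big].
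$$

The first term is at most $[V_0]_\beta\epsilon^\beta$ in absolute value. Since $\xi_{t+1}$ is independent of $(s'_t,a'_t)$, the $t$-th bracket has the same expectation as

$$
\begin{aligned}
&\big[r(s'_t,a'_t)-\bar r(s'_t)\big]+\gamma\big[V_{t+1}(s'_{t+1})-V_{t+1}(\mathcal T(s'_t,a'_t,\xi_{t+1}))\big]\\
&\quad+\gamma\big[P_{t+1}V_{t+1}(s'_t,a'_t)-P_{t+1}V_{t+1}(s'_t,\bar a(s'_t))\big].
\end{aligned}
$$

We have $\|a'_t-\bar a(s'_t)\|\le L_{\pi_1}\varrho$. The three terms are therefore bounded in absolute value by $\varrho_r$, $\gamma[V_{t+1}]_\beta\zeta^\beta$ and $\gamma(k[V_{t+1}]_\beta+cR)\varrho_{\mathcal T}^\beta$. Sum over $t$ and apply Lemma 1. ∎

**Remark 1.** If the testing transitions receive the clean action, as in the proofs of Lyu et al., the third term disappears and one may set $\varrho_{\mathcal T}=0$. The choice $\beta=1$, $(k,c)=(1,0)$ then gives exactly the first three terms of (3). This choice does not even need independence within an episode, since one can condition on the whole noise sequence.

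It remains to find pairs with small $k$. Every bounded Lipschitz $g$ on $\mathcal S$ is a pointwise limit of functions $g_j\in C_c^\infty(\mathbb R^d)$ with $\|g_j\|_\infty\le\|g\|_\infty$ and $\limsup[g_j]_1\le[g]_1$: extend $g$, truncate it, multiply by a slowly varying cutoff, and mollify. For $\beta=1$ it therefore suffices to check (4) on $C_c^\infty(\mathbb R^d)$.

**Lemma 2 (Additive noise).** *For additive noise, every admissible pair is a smoothing pair of order 1. Let $\mu=q\,dx+\mu_s$ be the Lebesgue decomposition, and put*

$$
p=\mu_s(\mathbb R^d),\qquad\tau(h)=\sup_{\|z\|\le h}\|q(\cdot-z)-q\|_{L^1}.
$$

*Then $(p+\tau(h),\tau(h)/h)$ is admissible for every $h>0$. In particular, $\kappa(\mu)\le p$.*

*Proof.* Applying (1) to translates of $g$ bounds the gradient of $y\mapsto\int g(y+w)\,d\mu(w)$. Together with $\|F(x)-F(x')\|\le D(x,x')$, this proves the first claim.

For a unit vector $v$, let $q_h=h^{-1}\int_0^hq(\cdot-uv)\,du$. Then $\|q-q_h\|_{L^1}\le\tau(h)$ and

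$$
\int\partial_vg\,d\mu=\int\partial_vg\,d\mu_s+\int\partial_vg\,(q-q_h)\,dx+\frac1h\int g\,\big(q(\cdot-hv)-q\big)\,dx.
$$

This proves admissibility. Finally, $\tau(h)\to0$ as $h\to0$, because translation is continuous in $L^1$. ∎

The next two lemmas do not require additive noise. For a smooth reparameterization, the part of a perturbation that the noise can reproduce does not compound.

**Lemma 3 (Smooth reparameterization).** *Let $X=\mathcal S\times\mathcal A$ be compact, and let $\xi_1,\xi_2,\ldots$ have a common density $q$ on $\mathbb R^N$. Suppose that $\mathcal T$ extends to a $C^1$ map on $U\times\mathbb R^N$, with $U\supset X$ open and $\partial_x\mathcal T$ bounded. Put*

$$
k_0=\sup_{x\in X,\ D(u,0)=1}\mathbb E\operatorname{dist}\big(\partial_x\mathcal T(x,\xi_1)u,\ \operatorname{range}\partial_\xi\mathcal T(x,\xi_1)\big).
$$

*Every $k>k_0$ belongs to a smoothing pair of order 1.*

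*Proof.* Fix $(x,u)$. For a vector field $Z$ on $\mathbb R^N$, let $E_Z=q\,\partial_x\mathcal Tu-\partial_\xi\mathcal TZ$. Using the pseudoinverse, the field $Z_0=q(\partial_\xi\mathcal T)^+\partial_x\mathcal Tu$ satisfies $\int\|E_{Z_0}\|\,d\xi\le k_0$. Set it to zero outside $\{\|\xi\|\le j,\|Z_0\|\le j\}$ for large $j$, and mollify. Since $\partial_\xi\mathcal T$ is locally bounded, this yields $Z\in C_c^\infty$ with $\int\|E_Z\|\,d\xi<k$.

By dominated convergence, the same $Z$ works near $(x,u)$. By compactness, finitely many fields serve all $u$ with $D(u,0)=1$ and all $x$ within some $D$-distance $h>0$ of $X$. Let $c_0$ be the largest $\|\operatorname{div}Z\|_{L^1}$ among them. For $g\in C_c^\infty$, integration by parts gives

$$
|\partial_uP_tg(x)|=\Big|\int\langle\nabla g(\mathcal T),E_Z\rangle\,d\xi-\int g(\mathcal T)\operatorname{div}Z\,d\xi\Big|\le k[g]_1+c_0\|g\|_\infty.
$$

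If $D(x,x')\le h$, integrate along the segment from $x$ to $x'$. Otherwise use the bound $2\|g\|_\infty$. Thus (4) holds with $c=\max\{c_0,2/h\}$. ∎

**Lemma 4 (Overlapping transitions).** *Let $h,\tau>0$. Suppose that, for all $t\ge1$, the laws of $\mathcal T(x,\xi_t)$ and $\mathcal T(x',\xi_t)$ are within total variation $\tau$ whenever $D(x,x')\le h$. Then $(\tau^{1-\beta},2h^{-\beta})$ is a smoothing pair of order $\beta$ for each $\beta\in(0,1)$.*

*Proof.* Write $D=D(x,x')$. Only the case $0<D\le h$, $[g]_\beta>0$ needs proof. Put $L=\beta[g]_\beta(D/\tau)^{\beta-1}$ and $g_L(s)=\inf_{y\in\mathcal S}\{g(y)+L\|s-y\|\}$. Then $g_L$ is $L$-Lipschitz, and

$$
0\le g-g_L\le\sup_{u\ge0}\big([g]_\beta u^\beta-Lu\big)=[g]_\beta(D/\tau)^\beta-LD/\tau.
$$

Apply Assumption 1 to $g_L$ and the total variation bound to $g-g_L$. The two contributions add up to at most $\tau^{1-\beta}[g]_\beta D^\beta$. ∎

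For any additive density, Lemma 2 lets us take $k\le1/(2\nu)$, so Theorem 1 gives $O(H^2)(\epsilon+\zeta+\varrho)$. A different argument lowers the exponent.

**Theorem 2 (Sharper horizon dependence).** *Let the noise be additive with law $\mu=(1-\bar p)\psi^2dx+\bar p\mu_1$, where $\bar p\in[0,1)$, $\mu_1$ is any probability measure, and*

$$
\psi\ge0,\qquad\|\psi\|_{L^2}=1,\qquad\|\psi(\cdot-z)-\psi\|_{L^2}\le L_\psi\|z\|.
$$

*If $\alpha\in[1,2]$ and $\chi:=\nu\bar p^{1/\alpha}<1$, then*

$$
|J'-J|\le H\varrho_r+\frac{\lambda(\epsilon+H\Delta)+2r_{\max}L_\psi\nu\,(H\epsilon+H^{1+1/\alpha}\Delta)}{1-\chi}.
$$

*If $\mu$ has an almost everywhere continuous density, such a decomposition exists for every $\bar p\in(0,1)$.*

*Proof.* Draw independent Bernoulli variables $b_t$ with mean $\bar p$. Draw $\xi_t$ from $\mu_1$ if $b_t=1$, and from $\psi^2dx$ otherwise. The map $G(s)=F(s,\bar a(s))$ is $\nu$-Lipschitz, and $\|s'_{t+1}-G(s'_t)-\xi_{t+1}\|\le\Delta$.

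We build a trajectory that catches up with the testing one whenever $b_t=0$:

$$
y_0=s_0,\qquad y_{t+1}=G(y_t)+\xi_{t+1}+z_{t+1},\qquad z_{t+1}=(1-b_{t+1})\big(G(s'_t)-G(y_t)\big).
$$

By induction, $\|s'_t-y_t\|\le e_t$, where $e_0=\epsilon$ and $e_{t+1}=\Delta+\nu b_{t+1}e_t$. Independence and Minkowski's inequality give

$$
(\mathbb Ee_t^\alpha)^{1/\alpha}\le\epsilon\chi^t+\frac{\Delta}{1-\chi}.\tag{5}
$$

Now condition on $\xi_0$, on all $b_j$, and on those $\xi_j$ with $b_j=1$. The numbers $e_j$ are then fixed. Put $\tilde\xi_j=\xi_j+z_j$. The shift $z_j$ is a function of the earlier $\xi_i$, hence by induction of the earlier $\tilde\xi_i$. When $b_j=0$, the conditional density of $\tilde\xi_j$ is thus $\psi^2(\cdot-z_j)$, with $\|z_j\|\le\nu e_{j-1}$. Moreover,

$$
\int\psi\,\psi(\cdot-z_j)=1-\tfrac12\|\psi-\psi(\cdot-z_j)\|_{L^2}^2\ge1-\tfrac12L_\psi^2\nu^2e_{j-1}^2.
$$

Let $\mathsf A$ be the Hellinger affinity between the conditional laws of $(\xi_1,\ldots,\xi_t)$ and $(\tilde\xi_1,\ldots,\tilde\xi_t)$. Integrating out the coordinates from last to first gives

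$$
\mathsf A\ge\prod_{j<t}\big(1-\tfrac12L_\psi^2\nu^2e_j^2\big)_+\ge1-\tfrac12L_\psi^2\nu^2\sum_{j<t}e_j^2.
$$

Since $\alpha\le2$, their total variation distance is at most $\sqrt{2(1-\mathsf A)}\le L_\psi\nu(\sum_{j<t}e_j^\alpha)^{1/\alpha}$.

The state $y_t$ is the same function of $\tilde\xi$ as $s_t$ is of $\xi$. Removing the conditioning and using Jensen's inequality and (5), we get

$$
|\mathbb E\bar r(y_t)-\mathbb E\bar r(s_t)|\le2r_{\max}L_\psi\nu\,\frac{\epsilon+t^{1/\alpha}\Delta}{1-\chi}.
$$

Also $|r(s'_t,a'_t)-\bar r(y_t)|\le\varrho_r+\lambda e_t$. The bound follows by summing with weights $\gamma^t$, because Jensen's inequality gives $\sum_t\gamma^tt^{1/\alpha}\le H^{1+1/\alpha}$.

For the last claim, let $q$ be the density and put

$$
\psi_j(x)=\min\Big\{(j-\|x\|)_+,\ \inf_y\big(\sqrt{q(y)}+j\|x-y\|\big)\Big\}.
$$

These functions are Lipschitz, compactly supported and at most $\sqrt q$. They increase to $\sqrt q$ at every continuity point, so $\|\psi_j\|_{L^2}^2\ge1-\bar p$ for large $j$. Take $\psi=\psi_j/\|\psi_j\|_{L^2}$ and $L_\psi=\|\nabla\psi\|_{L^2}$. Then $(1-\bar p)\psi^2\le q$, as required. ∎

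We must still remove the exponential from the sampling term. Define

$$
\ell_t=L_{\pi_2}\Big(L_{r_2}+\lambda L_{t_2}\sum_{j<t}\nu^j\Big),\qquad S_T=\sum_{t=0}^T\gamma^t\min\{K\ell_t,r_{\max}\}\sqrt{\log(e+K\ell_t/r_{\max})}.
$$

**Lemma 5 (Sampling error).** *There is an absolute constant $C_0$ such that, with probability at least $1-\delta$,*

$$
\sup_\theta|\hat J_n(\theta)-J(\theta)|\le C_0S_T\sqrt{m/n}+C_0R\sqrt{\log(2/\delta)/n}.
$$

*Moreover, with $b=\log\big(e+KL_{\pi_2}(L_{r_2}+\lambda L_{t_2})/r_{\max}\big)$,*

$$
S_T\le\min\Big\{2L_JK,\ R\sqrt{b+H\log(1+\nu)}\Big\}.
$$

*Proof.* Run $\theta$ and $\tilde\theta$ on the same noise. Their states satisfy $\|s_{t+1}-\tilde s_{t+1}\|\le\nu\|s_t-\tilde s_t\|+L_{t_2}L_{\pi_2}\|\theta-\tilde\theta\|$. Hence the reward $r_t(\xi;\theta)$ at time $t$ is $\ell_t$-Lipschitz in $\theta$.

The class $\{r_t(\cdot;\theta)-r_t(\cdot;0)\}$ has sup-norm radius at most $2M$, where $M=\min\{K\ell_t,r_{\max}\}$. Its sup-norm covering numbers satisfy $N(u)\le(1+2K\ell_t/u)^m$. By Dudley's entropy bound (van der Vaart & Wellner, 1996, Section 2.14), its expected uniform deviation is at most an absolute constant times

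$$
\frac1{\sqrt n}\int_0^{2M}\sqrt{\log(2N(u))}\,du=O\Big(M\sqrt{\tfrac mn\log(e+K\ell_t/r_{\max})}\Big).
$$

Sum over $t$ with weights $\gamma^t$, add $\mathbb E|\hat J_n(0)-J(0)|\le R/\sqrt n$, and apply McDiarmid's inequality with differences $2R/n$.

The first estimate of $S_T$ follows from $\min\{x,1\}\sqrt{\log(e+x)}\le2x$ and $\sum_t\gamma^t\ell_t=L_J$. The second follows from $\log(e+K\ell_t/r_{\max})\le b+t\log(1+\nu)$ and Jensen's inequality. ∎

We can now state the main bound. Let $\mathcal E_n=\sqrt{(m+\log(2/\delta))/n}$.

**Theorem 3 (Generalization error).** *With probability at least $1-\delta$, simultaneously for all $\|\theta\|\le K$, all smoothing pairs and all testing environments satisfying Assumption 4,*

$$
|J'(\theta)-\hat J_n(\theta)|\le\Gamma+C_0S_T\sqrt{m/n}+C_0R\sqrt{\log(2/\delta)/n}.
$$

*On the same event, the following hold with $C$ independent of $T,m,n,\delta,\epsilon,\zeta$ and $\varrho$.*

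*(a) If the noise is additive and $\gamma\nu\kappa(\mu)<1$, the gap is at most $C(\epsilon+\zeta+\varrho+\mathcal E_n)$. This covers every $\nu$ when $\mu$ has a density. The same bound holds in the setting of Lemma 3 if $\gamma\nu k_0<1$.*

*(b) If the noise is additive with an almost everywhere continuous density, then for every $\nu$ the gap is at most $CH^{3/2}(\epsilon+\zeta+\varrho+\mathcal E_n)$. Here $C$ is also independent of $\gamma$.*

*(c) If the transition law is uniformly continuous in total variation, uniformly in $t$, then for every $\nu$ and every $\beta\in(0,1)$ the gap is at most $C(\epsilon^\beta+\zeta^\beta+\varrho^\beta+\mathcal E_n)$.*

*Proof.* The general bound combines Theorem 1 and Lemma 5, whose sampling terms are $O(H^{3/2}\mathcal E_n)$. For (a), use Lemma 2 or 3 to choose a pair with $\gamma\nu k<1$. For (b), use Theorem 2 in place of Theorem 1, with $\alpha=2$ and $\nu\sqrt{\bar p}\le1/2$. For (c), choose $\tau$ in Lemma 4 so that $\gamma\nu^\beta\tau^{1-\beta}<1$. There we may assume $\varrho\le1$, since the gap never exceeds $2R$. ∎

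**Remark 2.** On the problem analyzed by Lyu et al., Theorem 3 is never weaker than (3), up to absolute constants in the sampling terms. When $\gamma\nu>1$, (3) diverges exponentially with $T$, whereas (a)–(c) stay bounded.

## 6. Support from Examples and Lower Bounds

This section asks which noise laws have small $\kappa$ (Section 6.1) and whether our bounds can be improved (Section 6.2).

### 6.1 The scope of the noise conditions

Let $U$ be uniform on the unit sphere of $\mathbb R^d$, and put $c_d=\mathbb E|U_1|$. Then $c_1=1$ and $\sqrt{2/(\pi d)}\le c_d\le1/\sqrt d$. We use the following result.

> **De Philippis and Rindler (2016, Corollary 1.12).** Let $N_1,\ldots,N_d$ be finite $\mathbb R^d$-valued measures on $\mathbb R^d$ whose distributional divergences are finite measures. Let $\sigma$ be a positive Radon measure with $\sigma\ll|N_i|$ for all $i$. If the vectors $dN_i/d|N_i|$ span $\mathbb R^d$ at $\sigma$-almost every point, then $\sigma$ is absolutely continuous with respect to Lebesgue measure.

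**Lemma 6.** *If the singular part $\mu_s$ of $\mu$ has mass $p$, then $c_dp\le\kappa(\mu)\le p$.*

*Proof.* The upper bound is Lemma 2. Let $(k,c)$ be admissible, and let $v$ be a unit vector. The functional $(\nabla g,g)\mapsto\int\partial_vg\,d\mu$ is defined on a subspace of $C_0(\mathbb R^d;\mathbb R^d)\times C_0(\mathbb R^d)$. It is dominated by the seminorm $(X,g)\mapsto k\|X\|_\infty+c\|g\|_\infty$. The Hahn–Banach and Riesz theorems give a vector measure $M_v$ of total mass at most $k$, and a finite signed measure $\sigma_v$, such that

$$
\int\partial_vg\,d\mu=\int\nabla g\cdot dM_v+\int g\,d\sigma_v.
$$

Thus $N_v=v\mu-M_v$ has divergence $-\sigma_v$. Let $n_v$ be the density, with respect to $\mu_s$, of the $\mu_s$-absolutely continuous part of $N_v$. The corresponding density of $M_v$ is $v-n_v$, so

$$
\int\|v-n_v\|\,d\mu_s\le k.\tag{6}
$$

Given $v_1,\ldots,v_d$, let $E$ be the set where $n_{v_1},\ldots,n_{v_d}$ are linearly independent. Then $\mu_s|_E\ll|N_{v_i}|$, and $dN_{v_i}/d|N_{v_i}|=n_{v_i}/\|n_{v_i}\|$ holds $\mu_s$-almost everywhere on $E$. By the quoted result, $\mu_s|_E$ is absolutely continuous. It is also singular, so $\mu_s(E)=0$.

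Take a countable dense set $Q$ of unit vectors. It follows that $W(x)=\operatorname{span}\{n_v(x):v\in Q\}$ is a proper subspace for $\mu_s$-almost every $x$. By (6), $\int\operatorname{dist}(v,W(x))\,d\mu_s(x)\le k$ for $v\in Q$, and by continuity for every unit $v$. Average over the sphere. Since $\mathbb E\operatorname{dist}(U,W)\ge c_d$ for every proper subspace $W$, we obtain $c_dp\le k$. ∎

Both ends are attained. If $\mu_s=p\delta_0$, test (1) with $hg(\cdot/h)$, where $\|\nabla g(0)\|=\|\nabla g\|_\infty=1$. Letting $h\to0$ gives $\kappa=p$.

If $\mu$ is uniform on the sphere of radius $\sigma$, with outward normal $e$, the divergence theorem on the sphere gives

$$
\int\partial_vg\,d\mu=\int\langle v,e\rangle\langle\nabla g,e\rangle\,d\mu+\frac{d-1}{\sigma}\int g\,\langle v,e\rangle\,d\mu.
$$

Hence $(c_d,(d-1)c_d/\sigma)$ is admissible and $\kappa=c_d$. For $d\ge2$, distinct translates of this law are mutually singular, so a one-step total variation bound gives nothing.

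The table compares the order of the distractor term when $\gamma\nu>1$. The middle column uses the Hölder and change-of-measure arguments of Section 2, with horizon factors omitted from the Hölder entries.

| Additive noise | Earlier arguments | This paper |
|---|---|---|
| Gaussian | $H^{3/2}\varrho$ | $H^{3/2}\varrho$ |
| Uniform on a cube | $H^2\varrho$ | $H^{3/2}\varrho$ |
| Density $1/(2\sqrt x)$ on $(0,1)$ | $\varrho^{\max\{1/2,\beta_0\}}$ | $H^{3/2}\varrho$ |
| Arbitrary density | $\varrho^{\beta_0}$ | $H^2\varrho$ |
| Uniform on a sphere, $\nu<\sqrt d$ | $\varrho^{\beta_0}$ | $H^2\varrho$ |

### 6.2 Can the bounds be improved?

Fix $\mu$, $r_{\max}>0$ and the Lipschitz constants. An *instance* consists of environments, an encoder, a policy and a distractor that have these constants and additive training noise $\mu$. Write $\kappa=\kappa(\mu)$, and let $\operatorname{clip}$ denote projection onto $[-r_{\max},r_{\max}]$.

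**Lemma 7 (A lower bound for every noise law).** *Fix $\epsilon,\zeta,\varrho\ge0$. Taking the supremum over $h>0$ and over instances with shifts $(h\epsilon,h\zeta,h\varrho)$,*

$$
\sup\frac{|J'-J|}{h}\ge\lambda\epsilon A_T(\kappa\nu)+\kappa\lambda\Delta B_T(\kappa\nu)+H\varrho_r.
$$

*Proof.* Fix $0<k<\kappa$, or $k=0$ if $\kappa=0$, and fix $\eta>0$. We use functions of very different sizes at successive steps, so that the noise of one step does not disturb the slope seen at the next.

*Step 1: small functions with average slope $k$.* We claim that there is a unit vector $v$ for which one can find $g\in C_c^\infty$ with arbitrarily small sup norm and

$$
[g]_1\le1,\qquad\int\partial_vg\,d\mu=k.\tag{7}
$$

For $k=0$, take $g=0$. Otherwise choose $k'\in(k,\kappa)$. Since $(k',j)$ is not admissible, there is $g^{(j)}$ with $[g^{(j)}]_1=1$ and $\|\int\nabla g^{(j)}d\mu\|>k'+j\|g^{(j)}\|_\infty$. In particular, $\|g^{(j)}\|_\infty<1/j$. Along a subsequence, the integrals converge to $k''v$ with $\|v\|=1$ and $k''\ge k'$. Multiplying $g^{(j)}$ by a suitable number in $(0,1)$ gives (7).

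Choose $g_T,g_{T-1},\ldots,g_1$ in this order, each satisfying (7) and $\|g_t\|_\infty\le\min\{1,r_{\max}/(2\lambda)\}$. The function $k_t(u)=\int\partial_vg_t(uv+w)\,d\mu(w)$ is continuous, and $k_t(0)=k$. For $t\ge2$, we can therefore take $g_{t-1}$ so small that

$$
|k_t(u)-k|\le\eta\qquad\text{whenever }|u|\le\nu\|g_{t-1}\|_\infty.\tag{8}
$$

Let $g_0$ be compactly supported and 1-Lipschitz, with $g_0(uv)=u$ for $|u|\le2$.

*Step 2: a scalar recursion.* Define

$$
z_0=h\epsilon,\qquad u_t=\nu z_{t-1}+h\Delta,\qquad z_t=g_t(u_tv+\xi_t),\qquad Y(h)=\sum_{t=0}^T\gamma^t(\lambda z_t+h\varrho_r).
$$

The derivatives of $u_t$ and $z_t$ in $h$ are bounded by $D_0=\max_{t\le T}(\nu^t\epsilon+\Delta\sum_{j<t}\nu^j)$. Use a dot for the derivative at $h=0$. Independence gives $\mathbb E\dot z_t=\mathbb E[k_t(u_t)\dot u_t]$. At $h=0$ we have $u_1=0$, and (8) applies for $t\ge2$. Hence

$$
|\mathbb E\dot z_t-k(\nu\mathbb E\dot z_{t-1}+\Delta)|\le\eta D_0.
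$$

It follows that

$$
\lim_{h\downarrow0}\frac{\mathbb E[Y(h)-Y(0)]}{h}=\lambda\epsilon A_T(k\nu)+k\lambda\Delta B_T(k\nu)+H\varrho_r+O(\eta),\tag{9}
$$

where the implied constant does not depend on the functions $g_t$.

*Step 3: a time-homogeneous instance.* Take $M\ge2\nu+2$ so large that all $g_t$ are supported in the open ball of radius $M$, and that the event $E=\{\max_{1\le t\le T}\|\xi_t\|\le M/2\}$ has probability at least $1-\eta$. Put

$$
y_{T+1}=0,\qquad y_T=1,\qquad y_t=y_{t+1}+2M+\frac{y_{t+1}-y_{t+2}}{L_{t_1}}\quad(t<T).
$$

The intervals $[y_t-M,y_t+M]$, $0\le t\le T$, are disjoint. Linear interpolation gives an $L_{t_1}$-Lipschitz function $\omega$ on $\mathbb R$ that equals $y_{t+1}$ on the $t$-th interval. With $g(s)=\sum_{t=0}^Tg_t(s-y_tv)$ and $\mathcal A=\mathbb R$, define

$$
\begin{gathered}
F(s,a)=\big(\omega(\langle s,v\rangle)+L_{t_1}g(s)+L_{t_2}a\big)v,\qquad\mathcal I=y_0v,\\
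\phi=L_\phi g,\qquad\pi(z)=L_{\pi_1}z,\qquad r(s,a)=\operatorname{clip}(L_{r_1}g(s)+L_{r_2}a).
\end{gathered}
$$

On each slab $|\langle s,v\rangle-y_t|\le M$ the $\omega$ term is constant, and outside the slabs $g$ vanishes. Assumptions 1–3 therefore hold.

For testing, take $\mathcal I'=\mathcal I+h\epsilon v$ and $\mathcal T'=\mathcal T+h\zeta v$. Let $f(s)=(y_0+g(s)+h\varrho/L_\phi)v$ if $|g(s)|\le1$, and $f(s)=s$ otherwise. For small $h$, the first case gives $\phi(f(s))=\phi(s)+h\varrho$. Assumption 4 thus holds with the required shifts.

For small $h$ we also have $|z_t|\le1$ and $|u_t|\le\nu+1\le M/2$. On $E$, induction gives $g(s'_t)=z_t$ for all $t$, with $s'_t=(y_t+u_t)v+\xi_t$ in the $t$-th slab for $t\ge1$. No reward is clipped. So on $E$ the testing return is $Y(h)$ and the training return is $Y(0)$.

For every noise sequence, the assumptions give $\|s'_{t+1}-s_{t+1}\|\le\nu\|s'_t-s_t\|+h\Delta$, and hence $\|s'_t-s_t\|\le hD_0$. Both the true return difference and $Y(h)-Y(0)$ are then at most $hH(\lambda D_0+\varrho_r)$ in absolute value. Consequently,

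$$
J'-J=\mathbb E[Y(h)-Y(0)]+O(\eta h).
$$

Use (9), and let $h\to0$, then $\eta\to0$, and finally $k\to\kappa$. ∎

Let $C^*(\mu,\gamma,T)$ be the smallest constant such that $|J'-J|\le C^*\varrho$ for all $\varrho>0$ and all instances with $\epsilon=\zeta=0$. It is the worst-case cost of one unit of representation distance.

**Theorem 4 (Optimality).** *For every probability measure $\mu$ on $\mathbb R^d$, the following hold.*

*(a) We have*

$$
\lim_{T\to\infty}C^*(\mu,\gamma,T)^{1/T}=\max\{1,\gamma\nu\kappa(\mu)\},
$$

*and $\sup_TC^*<\infty$ if and only if $\gamma\nu\kappa(\mu)<1$.*

*(b) The quantity $\sup_TC^*$ is finite for all choices of $\gamma$ and the Lipschitz constants if and only if $\mu$ has a density.*

*(c) If $L_{t_1}\ge1$, and $\mu$ has finite variance and an almost everywhere continuous density, then $C^*=\Theta(H^{3/2})$, uniformly in $\gamma$ and $T$.*

*Proof.* (a) Theorem 1 and Lemma 2 give $C^*=O(A_T(k\nu))$ for every $k>\kappa$, with a constant independent of $T$. Lemma 7 and $B_T\ge\gamma A_{T-1}$ give

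$$
C^*\ge L_{\pi_1}\big(L_{r_2}H+\gamma\kappa\lambda L_{t_2}A_{T-1}(\kappa\nu)\big).\tag{10}
$$

Both claims follow. In particular, $A_{T-1}(\kappa\nu)\ge T$ when $\gamma\nu\kappa\ge1$.

(b) By (a), finiteness for all choices is equivalent to $\kappa=0$. By Lemma 6, this is equivalent to $p=0$.

(c) The upper bound is Theorem 2. For the lower bound, fix a unit vector $v$, put $\tilde r(x)=\operatorname{clip}(L_{r_1}x)$, and take

$$
\begin{gathered}
s_0=0,\qquad F(s,a)=s-\mathbb E\xi_1+L_{t_2}av,\qquad r(s,a)=\tilde r(\langle s,v\rangle),\qquad\pi(z)=L_{\pi_1}z,\\
\phi(s)=L_\phi(\langle s,v\rangle-M)_+,\qquad f(s)=\big(M+(\phi(s)+\varrho)/L_\phi\big)v.
\end{gathered}
$$

Then $\phi\circ f=\phi+\varrho$. Let $W_t=\sum_{j=1}^t\langle\xi_j-\mathbb E\xi_j,v\rangle$. As $M\to\infty$, the probability that either episode visits $\{\phi\ne0\}$ tends to zero, so

$$
J'-J\longrightarrow\sum_{t=0}^T\gamma^t\,\mathbb E\big[\tilde r(W_t+t\varrho_{\mathcal T})-\tilde r(W_t)\big].
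$$

Every term is nonnegative. Choose $\varrho$ so that $\varrho_{\mathcal T}=H^{-1/2}$. For $t\ge H/4$, we then have $t\varrho_{\mathcal T}\ge\sqrt t/2$. By the central limit theorem, $\mathbb E\tilde r(W_t)\to0$, while $\mathbb E\tilde r(W_t+\sqrt t/2)$ has a positive limit.

Thus, once $H$ exceeds a constant $H_0\ge4$, each expectation with $t\ge H/4$ is at least a fixed positive number. These times carry discounted weight at least $H-(H/4+1)\ge H/2$. The limit is therefore $\Omega(H)=\Omega(H^{3/2}\varrho)$. For $H\le H_0$, use (10). ∎

## 7. Discussions

**Does feedback change the earlier theorem?** Yes. With deterministic dynamics, $\kappa=1$, and Lemma 7 forces the additional term $\lambda\varrho_{\mathcal T}B_T(\nu)$ in any linear bound. Since the sampling terms vanish as $n\to\infty$, (3) is false once distracted actions drive the transitions. Theorem 1 with $(k,c)=(1,0)$ supplies exactly the missing term. Negating the reward in Lemma 7 makes the discrepancy a loss at test time.

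**Is a small representation distance enough?** Under Theorem 3(a), it gives a proportionally small distractor cost for episodes of every length, even with a very sensitive encoder. Above the threshold, no linear guarantee uniform in $T$ is possible, although the Hölder form of Theorem 1 still applies. The coefficient $\kappa$ is unchanged when the noise is rescaled by $\sigma>0$, while $c$ is divided by $\sigma$. So the shape of the noise decides whether errors compound exponentially, and its size decides the constant.

**Must the noise act on pixels?** No. One may take $s$ to be the physical state and include the renderer in $\phi$. The proofs of Theorems 1 and 2 also allow $f$ to depend on time, which covers a background video drawn independently of the transition noise.

## 8. Conclusions and Limitations

We have replaced the exponential factor in the visual RL generalization bound by one that accounts for transition noise. For additive noise, the new rate is exact for every noise law. Having a density is precisely the condition that gives a linear bound, uniform in $T$, for all Lipschitz environments. For almost everywhere continuous densities of finite variance, the worst-case cost of the representation distance is of order $H^{3/2}$.

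The limitations are as follows: (1) deterministic simulators have $\kappa=1$, and our lower bound shows that their worst-case linear shift terms cannot be improved; (2) the constants can be large for weak or very rough noise; (3) for densities that are not almost everywhere continuous, we prove only $H^2$; (4) the matching lower bounds concern additive noise and the shift terms, and we make no optimality claim for the sampling term; (5) Lemma 5 treats a fixed encoder, so the parameters of a learned encoder must be included in $\theta$.
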